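# The memory needed to beat the sample quantile in a data stream

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-pass estimation of a fixed quantile from $n$ i.i.d. observations with $B$ bits of memory, under squared coverage error. The density lies in a sufficiently large Hölder ball of order $\alpha$ and is bounded away from zero at the quantile. The following statements hold up to logarithmic factors. If $\alpha\ge1/2$, a smoothed recursive algorithm with polylogarithmic memory improves uniformly on the sample quantile, by the largest order that any estimator can guarantee. If $\alpha<1/2$, then $n^{(1-2\alpha)/(2+4\alpha)}$ bits are necessary and sufficient for a uniform improvement. Below this threshold every one-pass estimator wastes $n^{2/(3+2\alpha)}B^{-(4+4\alpha)/(3+2\alpha)}$ observations in the worst case, and the algorithm attains this order once $B\ge\ln^6 n$.

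## 1. Introduction

A Value at Risk or a flood level is meant to be exceeded with a prescribed probability $1-p$. If it is estimated by $T$ and the data have distribution function $F$, the actual exceedance probability is $1-F(T)$. The coverage error $F(T)-p$ is therefore a natural measure of accuracy. For the sample quantile, its mean square is $p(1-p)/n+O(n^{-2})$ for every continuous $F$.

The leading term cannot be uniformly improved, but smoothing can improve the next one. Such gains are measured by the deficiency of Hodges and Lehmann (1970), that is, by the number of observations lost or saved. For smooth densities, Reiss (1980), Azzalini (1981) and Falk (1984) showed that smoothed quantile estimators save a number of observations tending to infinity. Golubev and Levit (1996) developed a second-order minimax theory for distribution functions. These works assume that the whole sample is available.

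In a data stream the sample cannot be stored. Tierney (1983) and Holst (1987) showed that versions of the Robbins and Monro (1951) procedure have the limit law of the sample quantile while keeping only a few numbers. Amiri and Thiam (2014) smoothed the recursion in the hope of improving its performance. They obtained the same limit law again, and their simulations gave no clear ranking. Later results include tail bounds and Bahadur representations (Chen et al., 2023, 2025) and bias expansions (Li et al., 2026) for particular recursions. They leave open the question behind the proposal of Amiri and Thiam: can the benefit of smoothing be obtained with little memory?

Memory requirements are known for related problems. For streams in random order, Munro and Paterson (1980) showed that finding the exact median takes about $\sqrt n$ stored items. Guha and McGregor (2009) proved that rank error $n^\delta$ requires about $n^{(1-3\delta)/2}$ bits. McGregor and Valiant (2012) attained rank error $n^{1/3+o(1)}$ with a constant number of words. These results make no use of smoothness, and their target is the sample median. Quan and Lin (2022) and Wu et al. (2026) studied the effect of memory on first-order rates in regression and mean estimation.

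This paper answers the question for Hölder densities of every order $\alpha>0$, under the assumptions of Section 3 and up to logarithmic factors. Its contributions are:

1. a smoothed recursive algorithm which, for $\alpha\ge1/2$, attains the optimal order of gain with polylogarithmic memory;
2. for $\alpha<1/2$, a polynomial memory threshold below which no one-pass estimator can uniformly match the sample quantile at second order;
3. matching bounds for the deficiency on both sides of this threshold, and for the rank error below it.

Several ideas come from earlier work. Estimating past counts from later observations in shrinking windows is in the spirit of McGregor and Valiant (2012), and starting finer components later appears in Quan and Lin (2022). Our lower bound combines an indexing argument, like that of Guha and McGregor (2009), with the integration by parts behind the van Trees inequality (Gill and Levit, 1995). We integrate by parts in a direction chosen by the estimator itself, which converts rank error into statistical deficiency.

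Section 2 describes the algorithm, Section 3 states the results, and Section 4 tabulates the rates. The proofs are in Section 5, and two technical lemmas are in the Appendix.

## 2. Presentation of the algorithm

Let $X_1,\dots,X_n$ be i.i.d. with distribution function $F$, density $f$ and $p$-quantile $q\in[-L,L]$. The level $p\in(0,1)$ is fixed. Put $v=p(1-p)$ and $\ell=\ln n$.

Amiri and Thiam (2014) use the update
$$x_t=x_{t-1}+(ta_t)^{-1}\big[p-H\big((x_{t-1}-X_t)/b_t\big)\big],$$
where $H$ is an integrated kernel and $a_t$ estimates $f(q)$. This summarizes $F$ near $q$ by one position and one slope. We keep a local summary at each dyadic scale instead.

Let $K_0$ have a smooth even Fourier transform with values in $[0,1]$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $[-1,1]$. Set
$$K=2K_0-K_0*K_0,\qquad H(z)=\int_{-\infty}^zK,\qquad K_b=b^{-1}K(\cdot/b),$$
$$\gamma=\int H(1-H)=\frac1{2\pi}\int\frac{1-\widehat K(\xi)^2}{\xi^2}\,d\xi>0 .$$

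Choose a memory parameter $M\ge1$ and a number of levels $J$. The bandwidths are $h_j=2^{-j}/M$, and the finest is $b=h_J$. Define
$$\psi_0(z)=H(z/h_0),\qquad \psi_j(z)=H(z/h_j)-H(z/h_{j-1}),\qquad t_j=\Big\lfloor\frac{4^j}{\lfloor4^j/n\rfloor+2}\Big\rfloor .$$
Level $j$ starts after time $t_j$, where $t_0=0$. It is maintained only on a window $W_j$, through the recursion
$$g_{j,t}(x)=g_{j,t-1}(x)+\frac{\psi_j(x-X_t)-g_{j,t-1}(x)}{t-t_j},\qquad t>t_j,\quad g_{j,t_j}=0.\tag{1}$$
Write $G_{j,t}=g_{0,t}+\dots+g_{j,t}$ and $W_0=[-L-1,L+1]$. At time $t_j$, for $j\ge1$, the next window is chosen by
$$y_j\in\operatorname*{argmin}_{W_{j-1}}|G_{j-1,t_j}-p|,\qquad W_j=W_{j-1}\cap[y_j-2^{-j}\ell^2,\;y_j+2^{-j}\ell^2].\tag{2}$$
The estimator is
$$T_n\in\operatorname*{argmin}_{W_J}\big|G_{J,n}+\ell Z/n-p\big|,\tag{3}$$
where $Z$ is an independent standard normal variable. The term $\ell Z/n$ only removes lattice effects in the proof.

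**Storage.** The function $(t-t_j)g_{j,t}$ is stored through its Taylor polynomials of degree $\lceil\ell\rceil$ in $(x-x_0)/h_j$, at the points $x_0\in h_j\mathbb Z$ within distance $h_j$ of $W_j$. Each increment of a coefficient is rounded to a multiple of $n^{-6}$, and the minimizations are over $n^{-6}\mathbb Z$. For the tunings below there are $O(\ell)$ levels, $O(M\ell^2)$ points per level, and $O(\ell)$ coefficients of $O(\ell)$ bits per point. The algorithm thus uses $O(M\ell^5)$ bits.

## 3. Assumptions and main results

Let $\mathcal F=\mathcal F(\alpha,L)$ be the class of distributions satisfying the following conditions.

**(A1)** With $r=\lceil\alpha\rceil-1$, the functions $f,\dots,f^{(r)}$ are bounded by $L$ on $\mathbb R$, and $|f^{(r)}(x)-f^{(r)}(y)|\le L|x-y|^{\alpha-r}$.

**(A2)** $|q|\le L$ and $f(q)\ge1/L$.

The *deficiency* of an estimator $T$ is
$$D_n(T,F)=n^2\,\mathbb E_F\big(F(T)-p\big)^2-nv.$$
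The sample quantile has $D_n=O(1)$, by the moments of the beta law. To first order, $D_n/v$ is the number of observations that $T$ wastes relative to the sample quantile. A negative value is a saving.

A *$B$-bit estimator* keeps a state $\mu_t$ with at most $2^B$ values. The state is an arbitrary measurable function of $t$, $\mu_{t-1}$, $X_t$ and an independent random seed. The output is a function of $\mu_n$ and the seed. The rules may depend on $n,p,\alpha,L$, and computation time is unrestricted. Put
$$\mathcal D_n(B)=\inf_{T\ B\text{-bit}}\ \sup_{F\in\mathcal F}D_n(T,F),$$
where $B=\infty$ allows all estimators.

The tuning of the algorithm is subject to the following condition.

**(A3)** $1\le M\le\sqrt n$ and $b\ge(nM)^{-2/(3+2\alpha)}$. Moreover, either (i) $\alpha\le1/2$ and $b\le n^{-1/2}/\ell$, or (ii) $\alpha>1$, $M=1$ and $b\le n^{-1/(1+2\alpha)}$.

All statements hold for large $n$, with positive constants $c,C$ depending only on $\alpha,p,L$ and the kernel.

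**Theorem 1.** *Under* (A1)–(A3), *the estimator* (3) *satisfies*
$$D_n(T_n,F)\le-\frac\gamma2f(q)\,nb+Cn^2b^{2+2\alpha}+\frac C{M^2b}.\tag{4}$$

The three terms are the gain from smoothing, the squared bias, and the cost of starting the fine levels late.

The next theorem is the main result. It shows that for rough densities no one-pass estimator avoids this trade-off. Put
$$B_n^*=n^{\frac{1-2\alpha}{2+4\alpha}},\qquad \Gamma_n=n^{\frac{2\alpha}{1+2\alpha}},\qquad \rho_n(B)=n^{\frac2{3+2\alpha}}B^{-\frac{4+4\alpha}{3+2\alpha}} .$$
The lower bounds require $L\ge L_0$, where $L_0$ depends only on $\alpha$ and $p$.

**Theorem 2.** *Let $0<\alpha<1/2$ and $L\ge L_0$.*

(a) *If $1\le B\le B_n^*/\ell^6$, then*
$$\mathcal D_n(B)\ge c\,\rho_n(B).$$
*If also $B\ge\ell^6$, then $\mathcal D_n(B)\le C\ell^8\rho_n(B)$.*

(b) *If $B_n^*\ell^6\le B\le\infty$, then*
$$-C\ell^4\,\Gamma_n\le\mathcal D_n(B)\le-c\,\Gamma_n .$$

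Note that $\rho_n(B_n^*)=\Gamma_n$. As memory grows, the loss decreases to about $\Gamma_n$. It then turns into a gain of about the same size, within a logarithmic band around $B_n^*$.

Part (a) applies to the recursions of Tierney, Holst, and Amiri and Thiam, with any tuning, when they are run with words of polylogarithmic length. Each wastes at least $n^{2/(3+2\alpha)-o(1)}$ observations at some member of $\mathcal F$.

**Theorem 3.** *Let $\alpha\ge1/2$, $L\ge L_0$ and $\ell^8\le B\le\infty$.*

(a) *If $\alpha\le1$, then $-C\sqrt n\le\mathcal D_n(B)\le-c\sqrt n/\ell$.*

(b) *If $\alpha>1$, then $-C\,\Gamma_n\le\mathcal D_n(B)\le-c\,\Gamma_n$.*

Thus, for $L\ge L_0$, polylogarithmic memory can beat the sample quantile uniformly over $\mathcal F$ if and only if $\alpha\ge1/2$.

The proofs also determine the rank error. Let $N(x)=\#\{i\le n:X_i\le x\}$.

**Corollary 4.** *Let $0<\alpha<1/2$, $L\ge L_0$ and $\ell^6\le B\le B_n^*/\ell^6$. For every $B$-bit estimator $T$ there is an $F\in\mathcal F$ under which $|N(T)-np|\ge c\sqrt{\rho_n(B)}$ with probability at least $c$. A $B$-bit version of* (3) *has $|N(T_n)-np|\le C\ell^6\sqrt{\rho_n(B)}$ with probability tending to one, uniformly over $\mathcal F$.*

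With polylogarithmic memory the optimal rank error is therefore $n^{1/(3+2\alpha)+o(1)}$. Any positive smoothness improves on the distribution-free exponent $1/3$. As $\alpha\to0$, the exponents tend to those of Guha and McGregor, and $B_n^*$ tends to the $\sqrt n$ of Munro and Paterson.

**Remark 1 (mean squared error).** Let $\alpha>1$. The proof of Theorem 1 shows that $|T_n-q|\le C\ell/\sqrt n$ outside an event of probability $O(n^{-3})$. Since $f$ is Lipschitz, the estimator in Theorem 3(b) also satisfies $f(q)^2\,\mathbb E(T_n-q)^2\le v/n-c\Gamma_n/n^2$. Our deficiency lower bounds concern coverage error. We claim no memory threshold for the mean squared error.

**Remark 2 (unknown length).** The time $t_j$ depends on $n$ only through $i=\lfloor4^j/n\rfloor$, and $i$ determines the corresponding integers at all coarser levels. The copy of level $j$ with index $i$ is updated only while $i\le4^j/t<i+2$. Fix $M$, and let a bound $n_{\max}$ replace $n$ in $\ell$ and in the rounding. A bounded number of live copies per level then serves all $n\in[\sqrt{n_{\max}},n_{\max}]$ simultaneously. The proof of Theorem 1 still applies, since it uses only $\ell\asymp\ln n$.

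## 4. Numerical values of the rates

Table 1 evaluates Theorems 2 and 3, omitting constants and logarithms. No simulation is involved.

**Table 1.** Minimax deficiency.

| $\alpha$ | Polylogarithmic memory | Unlimited memory | Bits needed for a gain |
|---|---|---|---|
| $1/10$ | $+n^{5/8}$ | $-n^{1/6}$ | $n^{1/3}$ |
| $1/4$ | $+n^{4/7}$ | $-n^{1/3}$ | $n^{1/6}$ |
| $2/5$ | $+n^{10/19}$ | $-n^{4/9}$ | $n^{1/18}$ |
| $[1/2,1]$ | $-n^{1/2}$ | $-n^{1/2}$ | polylogarithmic |
| $2$ | $-n^{4/5}$ | $-n^{4/5}$ | polylogarithmic |

With polylogarithmic memory, the deficiency jumps from about $+\sqrt n$ to about $-\sqrt n$ as $\alpha$ reaches $1/2$.

## 5. Proofs

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$, uniformly in $F$.

We use Bernstein's inequality mostly in the following form. If a sum of independent variables has standard deviation $O(s)$ and its summands are $O(s)$, then it is within $\ell^{3/2}s$ of its mean w.o.p. Such bounds hold uniformly for $x$ in a bounded interval, by a union bound over a polynomially fine grid. Indeed, all functions involved are monotone or have polynomially bounded Lipschitz constants.

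### 5.1. Proof of Theorem 1

Put $\Delta=nb+n^2b^{2+2\alpha}+(M^2b)^{-1}$. By (A3), the third term is at most the second, and for some $\varepsilon>0$,
$$n^\varepsilon\le nb\le\Delta\le n^{1-\varepsilon},\qquad n^2M^2b^3\ge n^\varepsilon,\qquad 8^J\le n^2.\tag{5}$$
For $j\ge1$ we have $\psi_j=\psi(\cdot/h_j)$, where $\psi$ is a Schwartz function with $\psi(0)=0$. Hence
$$\sup_z\sum_{j\ge0}|\psi_j(z)|\le C,\qquad \mathbb E\,\psi_j(x-X_1)^2\le Ch_j\quad(j\ge1).\tag{6}$$

**Step 1: the schedule.** Let $m_j=n-t_j$. Before rounding, $t_j=n/(1+a_j)$ with $n4^{-j}<a_j\le2n4^{-j}$. In particular $a_i\ge2a_j$ for $i<j$. It follows that, for $0\le i<j\le J$,
$$t_j\asymp\min(4^j,n),\qquad m_j\asymp\min(n,n^24^{-j}),\qquad \frac{nt_j}{m_j}\asymp4^j,\qquad t_j-t_i\asymp\frac{t_jm_i}n.\tag{7}$$
Rounding does not affect these relations. The last one is exact for $i=0$. No rounding occurs when $1<4^j<n$. When $4^j\ge n$, the numbers $t_j$, $m_j$ and $t_j-t_i$ are at least $cn^{2/3}$.

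By (5) and (7), $m_jh_j\ge cn^\varepsilon$ for all $j\le J$.

**Step 2: the windows contain the root.** Regard (1) as defining functions on all of $\mathbb R$, and put $G=G_{J,n}$. These functions do not depend on the windows, and $\mathbb EG=K_b*F$.

The standard deviations and summands of $g_{j,n}(x)$ and $g_{j,n}'(x)$ are $O((m_jh_j)^{-1/2})$. So w.o.p. both $G-F$ and $G'-f$ are $o(1)$ uniformly on $W_0$, and $|Z|\le\ell$. By (A1) and (A2), the function $G+\ell Z/n-p$ then has a unique zero $T^*$ in $W_0$, and
$$\frac{G(x)-G(T^*)}{x-T^*}\ge c\qquad(x\in W_0,\ x\ne T^*).\tag{8}$$
On the exceptional event put $T^*=q$.

We claim that, w.o.p.,
$$\sup_{W_0}|G_{j-1,t_j}-G|\le C2^{-j}\ell^{3/2}\qquad(1\le j\le J).\tag{9}$$
The mean of the difference is $O(h_j)$. For $i<j$, the term $g_{i,t_j}-g_{i,n}$ has variance
$$\operatorname{Var}\big(\psi_i(x-X_1)\big)\frac{m_j}{(t_j-t_i)m_i}\le C4^{-j}\big(2^{-i}+8^in^{-2}\big).$$
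Its weights are at most $(t_j-t_i)^{-1}\le C\max(4^{-j},4^jn^{-2})\le C2^{-j}$. For $i\ge j$, the term $g_{i,n}$ has variance at most $Ch_i/m_i\le C4^{-i}$ and weights $1/m_i\le2^{-j}$. The standard deviations add up to $O(2^{-j})$, and by (6) each observation contributes $O(2^{-j})$. This proves (9).

Suppose that $T^*\in W_{j-1}$. By (2) and (9), $|G(y_j)-G(T^*)|\le C2^{-j}\ell^{3/2}$. Then (8) gives $T^*\in W_j$. By induction, $T^*\in W_J$.

All derivatives of $H$ and $\psi$ are bounded by one constant, because $\widehat K$ is supported in $[-1,1]$. Taylor truncation, rounding and restriction to the grid therefore cause errors $O(n^{-3})$. These do not affect the induction. We conclude that $|T_n-T^*|=O(n^{-3})$ w.o.p., so it suffices to bound the deficiency of $T^*$.

**Step 3: cumulants of $G(x)$.** Put $u=F(x)$ and $y=\sqrt{n/v}\,(u-p)$, and suppose that $|y|\le\ell$. Write $nG(x)=\sum_{i\le n}(H_i+\zeta_i)$, where
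$$H_i=H\Big(\frac{x-X_i}b\Big),\qquad \zeta_i=\sum_{j=1}^Jw_{ij}\psi_j(x-X_i),\qquad w_{ij}=\frac n{m_j}\mathbb 1_{\{i>t_j\}}-1.$$
We have $\sum_iw_{ij}=0$ and $\sum_iw_{ij}^2=nt_j/m_j\asymp4^j$. Minkowski's inequality and (6) give
$$\sum_i\mathbb E\zeta_i^2\le C\Big(\sum_j\sqrt{4^jh_j}\Big)^2\le\frac C{M^2b},\qquad|\zeta_i|\le\frac{Cn}{m_J}\le Cn^{1/3}.\tag{10}$$
For $i\le n/2$ we have $|w_{ij}|\le1$, and hence $|\zeta_i|\le C$.

The variable $S=nG(x)+\ell Z$ has mean $n(u+\beta(x))$, where $\beta=K_b*F-F=O(b^{1+\alpha})$. Also,
$$\operatorname{Var}H_1=\mathbb EH_1(1-\mathbb EH_1)-\mathbb E[H_1(1-H_1)]=u(1-u)-\gamma f(q)b+o(b).$$
Since $\sum_iw_{ij}=0$, the terms linear in the $\zeta_i$ cancel from the variance $\sigma^2$ and the third cumulant $\kappa$ of $S$. Therefore
$$\sigma^2=nu(1-u)+e(x),\qquad e(x)=-\gamma f(q)nb\,(1+o(1))+O\big((M^2b)^{-1}\big),\tag{11}$$
$$\kappa=nu(1-u)(1-2u)+O(n^{1/3}\Delta).$$
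The fourth central moments of the summands add up to $O(n+n^{2/3}\Delta)$.

**Step 4: Edgeworth expansion.** For $|t|\le\ell$, expand the logarithm of each factor of the characteristic function of $(S-\mathbb ES)/\sigma$. This shows that the characteristic function equals
$$e^{-t^2/2}\Big[1+\frac{\kappa(\mathrm it)^3}{6\sigma^3}+O\big((t^4+t^6)(n^{-1}+\Delta n^{-4/3})\big)\Big].$$
For $\ell\le|t|\le c\sigma$ its modulus is at most $e^{-ct^2}$, because the summands with $i\le n/2$ are bounded and have total variance at least $cn$. For $|t|\ge c\sigma$ it is at most $\exp(-\ell^2t^2/(2\sigma^2))$, because of $Z$.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. With $z=n(u+\beta-p)/\sigma$, Fourier inversion gives
$$\mathbb P(S\ge np)=\Phi(z)+\frac\kappa{6\sigma^3}(z^2-1)\varphi(z)+O(n^{-1}+\Delta n^{-4/3}).$$

Write $\doteq$ for equality up to $O(\Delta n^{-1-\varepsilon'})$, for some $\varepsilon'>0$ and uniformly in $|y|\le\ell$. Put $\lambda=(1-2p)/\sqrt{nv}$ and $\eta=\sqrt{n/v}\,\beta(x)$, so that $\eta^2=O(\Delta/n)$. We have $\sigma^2/(nv)=1+\lambda y-y^2/n+e/(nv)$. By (5),
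$$z\doteq y+\eta-\frac{\lambda y^2}2-\frac{ye}{2nv},\qquad \frac\kappa{\sigma^3}\doteq\lambda .$$
Let $Y=\sqrt{n/v}\,(F(T^*)-p)$. By (8), the events $\{Y\le y\}$ and $\{S\ge np\}$ coincide w.o.p. Hence
$$\mathbb P(Y\le y)\doteq\Phi(y)+\varphi(y)\Big[\eta-\frac{y\eta^2}2-\frac{ye}{2nv}-\frac{\lambda(2y^2+1)}6\Big].\tag{12}$$

**Step 5: integration.** Apply Bernstein's inequality at $y=\pm\ell$, with variance $O(n)$ and summands $O(n^{1/3})$. It shows that $|Y|\le\ell$ w.o.p. Now insert (12) into
$$\mathbb EY^2=\int2y\,[\mathbb 1_{\{y>0\}}-\mathbb P(Y\le y)]\,dy .$$
The term containing $\lambda$ vanishes by symmetry. With integrals over $[-\ell,\ell]$ and $x$ regarded as a function of $y$, we obtain
$$D_n(T_n,F)=\int y^2\varphi\,e\,dy+n^2\int y^2\varphi\,\beta^2\,dy-2n^{3/2}\sqrt v\int y\varphi\,\beta\,dy+o(\Delta).$$
The first term is evaluated by (11), and the second is $O(n^2b^{2+2\alpha})$. By Lemma 5 in the Appendix, the third is $O(n^2b^{2+2\alpha})+o(nb)$. This proves (4). ∎

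### 5.2. Proof of Theorem 2

**Upper bounds.** Take $M=\min\{\sqrt n,\,B/(C\ell^5)\}$. Let $b$ be the smallest number of the form $2^{-J}/M$ that is at least
$$\max\big\{(nM)^{-2/(3+2\alpha)},\ c_0n^{-1/(1+2\alpha)}\big\},$$
where $c_0$ is a small constant. Then (A3) holds. Note that $(nB_n^*)^{-2/(3+2\alpha)}=n^{-1/(1+2\alpha)}$.

In case (a) the first entry of the maximum is the larger, and (4) is at most $C\rho_n(M)\le C\ell^8\rho_n(B)$. In case (b) the second entry is the larger, and (4) is at most $-nb(c-Cnb^{1+2\alpha})\le-c\Gamma_n$.

We turn to the lower bounds.

**Step 1: a prior.** Let $h$ be a negative power of two such that
$$h\le n^{-1/2},\qquad nh^{1+2\alpha}\ge\ell^4.\tag{13}$$
Divide $[0,1)$ into cells $[kh,(k+1)h)$, and call the first half of each cell its *plateau*. Let $\Lambda:\mathbb R\to[0,1]$ be the continuous nondecreasing function that equals $kh$ on plateau $k$, is linear on the second half of each cell, and satisfies $\Lambda(1)=1$.

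Consider the Faber–Schauder functions on $[0,1]$. They consist of $1-x$, assigned level $0$, and the tents of height one on the dyadic intervals of length $2^{-j}\ge2h$, assigned level $j$. Compose each with $\Lambda$, multiply it by $2^{-j\alpha}$, and call the resulting functions $e_\nu$.

Fix a smooth compactly supported density $f_0$ that is a positive constant on $[0,1]$, with $F_0(1/2)=p$ and $0<F_0(0)<F_0(1)<1$. With $\chi(z)=\sin(4\pi z)\mathbb 1_{[0,1/2]}(z)$, put
$$f_{\theta,\omega}(x)=C_\theta f_0(x)\exp\Big(\sum_\nu\theta_\nu e_\nu(x)\Big)\Big[1+h^\alpha\sum_k\omega_k\chi(x/h-k)\Big].$$
The factor before the square bracket has a constant value $d_k$ on plateau $k$. Hence neither the normalizing constant $C_\theta$ nor the plateau masses depend on $\omega$.

Let the $\theta_\nu$ be $\mathcal N(0,\ell^{-2})$ and the $\omega_k$ be uniform signs, all independent. Call $\theta$ *good* if $\max|\theta_\nu|$ is at most a small fixed constant. This holds w.o.p. We have
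$$\sum_j2^{-j\alpha}\min(1,2^j|x-x'|)\le C|x-x'|^\alpha.$$
Consequently a good $\theta$ gives $F=F_{\theta,\omega}\in\mathcal F(\alpha,L_0)$ and $q\in[1/4,3/4]$. It also gives $c\le f\le C$ and $c\le F\le1-c$ on $[0,1]$.

**Step 2: deficiency controls rank error.** Let $T$ be any estimator, and project it onto $[1/4,3/4]$. This does not increase the loss for good $\theta$. Put $U=n(F(T)-p)$. The maximal deficiency of the original estimator is at least $\mathbb EU^2-nv-o(1)$, where $\mathbb E$ now includes the prior.

For $x$ in cell $k$, let $S_x$ be the continuous function equal to $1$ up to $(k+\frac12)h$, equal to $0$ from $(k+1)h$ on, and linear in between. Then $S_x=\sum_\nu a_\nu(x)e_\nu$. Only one tent per level occurs, namely the one whose support contains cell $k$. Hence $\|a(x)\|_1\le Ch^{-\alpha}$.

For fixed data and seed, the vector $a=a(T)$ does not depend on $\theta$. Differentiating the logarithm of the joint density in the direction $a$ gives
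$$V=\sum_{i\le n}\Big[S_T(X_i)-\int S_T\,dF\Big]-\ell^2\,a\cdot\theta .$$
For bounded $g$ we have $\partial_a\int g\,dF=\operatorname{Cov}_F(S_T,g)$. Integrate by parts in $\theta$, with the data, $\omega$ and the seed fixed. The Gaussian prior leaves no boundary terms, so
$$\mathbb EV=0,\qquad \mathbb EV^2=n\,\mathbb E\operatorname{Var}_F(S_T)+\ell^2\,\mathbb E\|a\|_2^2,\qquad \mathbb E[UV]=-n\,\mathbb E\operatorname{Cov}_F\big(S_T,\mathbb 1_{(-\infty,T]}\big).$$
For good $\theta$, the variance and the covariance both equal $F(T)(1-F(T))+O(h)$. Moreover $\ell^2h^{-2\alpha}\le nh$, and
$$nF(T)(1-F(T))=nv+(1-2p)U-U^2/n.$$
Put $R=U+V$, so that $\mathbb ER=\mathbb EU$. Expanding $\mathbb ER^2$ gives
$$(1+1/n)\,\mathbb EU^2=nv+\mathbb ER^2+(1-2p)\,\mathbb ER+O(nh).$$
Since $|R|\le(R^2+1)/2$, it follows that
$$\mathbb EU^2-nv\ge\tfrac14\,\mathbb ER^2-Cnh.\tag{14}$$
Taking the smallest $h$ allowed by (13) proves the lower bound in (b).

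Let $\Omega$ be the event that $\theta$ is good and that every interval in $[0,1]$ of length at most $h$ has a count within $C\ell^{3/2}\sqrt{nh}$ of its mean under $F$. It holds w.o.p. With $F_n=N/n$,
$$R-(N(T)-np)=n\int\big(S_T-\mathbb 1_{(-\infty,T]}\big)\,d(F_n-F)-\ell^2a\cdot\theta .$$
The integrand is an average of signed indicators of subintervals of one cell. By (13), on $\Omega$,
$$R=N(T)-np+o(nh^{1+\alpha}).\tag{15}$$

**Step 3: a small rank error reveals a sign.** Now let $T$ be a $B$-bit estimator with $B\le B_n^*/\ell^6$. For a small constant $\epsilon$, let $h$ be the largest negative power of two with $(nB)^2h^{3+2\alpha}\le\epsilon^3$. Put $m=\lfloor\epsilon h^{-1-2\alpha}\rfloor$. Then
$$nh^{1+2\alpha}\asymp(B_n^*/B)^{(2+4\alpha)/(3+2\alpha)},$$
and this exponent exceeds $2/3$. So (13) holds and $m<n$. Also $n^2h^{2+2\alpha}\asymp\rho_n(B)$. We shall prove that
$$\mathbb P\big(|N(T)-np|\ge c_2nh^{1+\alpha}\big)\ge c\tag{16}$$
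for some constant $c_2>0$. It suffices to do so for a fixed good $\theta$ and a fixed seed.

The *coarse value* of an observation is the index of its plateau if it lies in one, and its exact value otherwise. The coarse values are independent of $\omega$. Given them and $\omega$, the positions inside the plateaus are independent, with density proportional to $1+h^\alpha\omega_k\chi(x/h-k)$ on plateau $k$.

The events
$$E_k=\Big\{\tfrac18\le\frac{np-N(kh)}{nd_kh}\le\tfrac38\Big\}$$
depend only on coarse values. Let $k^*$ be the first $k$ for which $E_k$ occurs, if there is one.

At least $c/(h\sqrt n)$ indices satisfy $|F(kh)-p|\le n^{-1/2}$. For each of them, the binomial local limit theorem gives $\mathbb P(E_k)\ge ch\sqrt n$. On $\Omega$ the events $E_k$ are disjoint, since $E_k$ then implies $N((k+1)h)>np$. Hence $k^*$ exists with probability at least some $c_1>0$ that does not depend on $\epsilon$.

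On $\Omega$, for $0\le z\le1/2$,
$$N(kh+zh)-N(kh)=nd_kh\Big[z+\omega_kh^\alpha\frac{1-\cos4\pi z}{4\pi}\Big]+o(nh^{1+\alpha}).$$
Suppose that $\Omega$ holds, $k^*=k$ and $|N(T)-np|<c_2nh^{1+\alpha}$. Since $N$ is monotone, $T=kh+zh$ with $z\in[1/10,2/5]$. On this range $1-\cos4\pi z\ge1/2$. If $c_2$ is small enough, the guess
$$\widehat\omega=\operatorname{sign}\big[np-N(kh)-nd_k(T-kh)\big]$$
therefore equals $\omega_k$. To prove (16), it remains to show that with probability at least $c$, the index $k^*$ exists and $\widehat\omega\ne\omega_{k^*}$.

**Step 4: the sign cannot be remembered.** Let $\mathcal A$ and $\mathcal B$ be the coarse values of the first $n-m$ and the last $m$ observations. Let $\mu=\mu_{n-m}$ be the state between these two parts.

For each $k$, draw a pool $\Xi_k$ of $m'=\lceil Cmh\rceil$ independent points from the conditional law on plateau $k$. Generate the last $m$ observations from $\mathcal B$ by taking positions successively from these pools, with fresh points if a pool runs out. Since $mh\asymp h^{-2\alpha}\ge n^\alpha$, w.o.p. no pool runs out. In that case $T$ is a function of $(\mu,\Xi,\mathcal B)$.

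Condition on $\mathcal A$. The pairs $(\omega_k,\Xi_k)$ remain independent, and $\mathcal B$ is independent of $(\omega,\Xi,\mu)$. Put $p_k=\mathbb P(k^*=k\mid\mathcal A)$. The count $N(kh)$ is a known number plus a binomial variable whose atoms are at most $C/\sqrt m$. Hence
$$p_k\le Cnh/\sqrt m\le C\epsilon/B.$$
Each pool point carries information $O(h^{2\alpha})$ about its sign, so $I(\omega_k;\Xi_k)\le Cm'h^{2\alpha}\le C\epsilon$. Let $I_k=I(\omega_k;\Xi,\mu)$ under the conditional law. Lemma 6 in the Appendix gives
$$\sum_kp_kI_k\le C\epsilon+B\max_kp_k\le C\epsilon .$$

For fixed $\mathcal A$ and $\mathcal B$, the index $k^*$ is fixed. If no pool runs out, $\widehat\omega$ is a function of $(\Xi,\mu)$. By Lemma 6 and the Cauchy–Schwarz inequality,
$$\mathbb P\big(k^*\text{ exists},\ \widehat\omega\ne\omega_{k^*}\big)\ge\mathbb E\sum_kp_k\Big(\frac12-\sqrt{I_k}\Big)-o(1)\ge\frac{c_1}2-C\sqrt\epsilon-o(1).$$
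Here $C$ does not depend on $\epsilon$. Choosing $\epsilon$ small proves (16).

By (15) and (16), $\mathbb ER^2\ge cn^2h^{2+2\alpha}$. By (13), $nh=o(n^2h^{2+2\alpha})$. Thus (14) gives the lower bound in (a). ∎

### 5.3. Proof of Theorem 3

**Upper bounds.** For $1/2\le\alpha\le1$ we have $\mathcal F(\alpha,L)\subset\mathcal F(1/2,L)$. Apply Theorem 1 with exponent $1/2$, with $M=4\ell^2$, and with $b$ between $n^{-1/2}/(2\ell)$ and $n^{-1/2}/\ell$. The positive terms in (4) are then $O(nb/\ell^2)$. For $\alpha>1$, take $M=1$ and $b$ within a factor two of $c_0n^{-1/(1+2\alpha)}$, with $c_0$ small. Both choices use $O(\ell^7)$ bits and give the stated bounds.

**Lower bounds.** Consider a one-parameter family $F_\theta$, $|\theta|\le w$, with Fisher information $\mathcal I(\theta)$. Use the prior density $w^{-1}\cos^2(\pi\theta/(2w))$. Let $V$ be the derivative in $\theta$ of the log joint density, and let $U=n(F_\theta(T)-p)$. From $U^2\ge-2UV-V^2$ and integration by parts,
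$$\mathbb EU^2\ge2n\,\mathbb E\,\partial_\theta F_\theta(T)-n\,\mathbb E\,\mathcal I(\theta)-\pi^2/w^2.\tag{17}$$

For (a), take $w=1$ and $F_\theta(x)=F_*(x+\theta)$. Here $F_*(x)=pe^{(1-p)x}$ for $x\le0$ and $F_*(x)=1-(1-p)e^{-px}$ for $x\ge0$. The densities are bounded and Lipschitz, and $\mathcal I=v$. Moreover,
$$\partial_\theta F_\theta=\min\{(1-p)F_\theta,\ p(1-F_\theta)\}\ge v-|F_\theta-p|.$$
So (17) gives $\mathbb EU^2+2\mathbb E|U|\ge nv-C$. Hence $\mathbb EU^2\ge nv-C\sqrt n$.

For (b), take $h=n^{-1/(1+2\alpha)}$ and $w=h^\alpha\le h$. Let $S:\mathbb R\to[0,1]$ be smooth and equal to $1$ on $(-\infty,-1]$, with $S(z)+S(-z)=1$. With $f_0$ as in Section 5.2, put
$$f_\theta(x)=f_0(x)\big[1+\theta\{S((x-\tfrac12)/h)-p\}\big].$$
These laws belong to $\mathcal F(\alpha,L_0)$, and $\mathcal I=v+O(h)$. Also
$$\partial_\theta F_\theta=\min\{(1-p)F_0,\ p(1-F_0)\}+O(h)\ge v-|F_\theta-p|-Ch.$$
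Now (17) gives $\mathbb EU^2\ge nv-C(\sqrt n+nh+h^{-2\alpha})\ge nv-C\Gamma_n$. ∎

### 5.4. Proof of Corollary 4

The lower bound is (16), whose proof did not use the projection of $T$.

For the upper bound, use the tuning of Theorem 2(a), for which $\Delta\le C\ell^8\rho_n(B)$. By (10), the sum $nG(x)-N(x)$ has mean and standard deviation $O(\sqrt\Delta)$. By (7) and (A3), its summands are bounded by
$$Cn/m_J\le C\max\{1,(nM^2b^2)^{-1}\}\le C\sqrt\Delta.$$
It is therefore $O(\ell^{3/2}\sqrt\Delta)$ uniformly on $W_0$ w.o.p. Finally, $|nG(T_n)-np|\le2\ell^2$ w.o.p. ∎

## Appendix

The first lemma shows that the smoothing bias is nearly orthogonal to the leading error.

**Lemma 5.** *Assume* (A1)–(A3). *Let $\beta=K_b*F-F$, and define $x(y)$ by $F(x(y))=p+y\sqrt{v/n}$. Then*
$$\int_{-\ell}^{\ell}y\varphi(y)\,\beta(x(y))\,dy=O\big(\sqrt n\,b^{2+2\alpha}\big)+o\big(b/\sqrt n\big).$$

*Proof.* If $\alpha>1$, then $\beta'=O(b^\alpha)=o(b)$ and $|x(y)-q|\le C|y|/\sqrt n$. The constant $\beta(q)$ contributes zero to the integral, and the claim follows.

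Let $\alpha\le1/2$. Put $s=\sqrt{v/n}$, $\delta=b/s\le C/\ell$ and $\vartheta=s^\alpha\delta^{1+\alpha}$. Take a smooth cutoff $\chi_0$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Set
$$r(z)=\chi_0(zn^{-1/4})\Big[\frac{F(q+sz)-p}s-f(q)z\Big],\qquad y(z)=f(q)z+r(z).$$
Then $r(0)=r'(0)=0$, the $\alpha$-Hölder constant of $r'$ is $O(s^\alpha)$, and $\|r'\|_\infty=o(1)$.

Let $k=\delta^{-1}K_0(\cdot/\delta)$ and $Qg=g-k*g$. The operator $Q$ is symmetric and annihilates affine functions. Hence $\|Qr\|_\infty\le C\vartheta$.

We have $1-\widehat K=(1-\widehat K_0)^2$, and the kernels decay rapidly. So for $|z|\le C\ell$ and every $A$,
$$\beta(q+sz)=-sQ^2r(z)+O(n^{-A}).$$
Put $\phi(y)=y\varphi(y)$ and $a(z)=\phi(y(z))$. Up to $O(n^{-A})$, the integral in the lemma equals
$$-s\int_{\mathbb R}a\,(f(q)+r')\,Q^2r=-s\int_{\mathbb R}\big[f(q)\,Qa+Q(ar')\big]\,Qr .\tag{18}$$

We first show that $\|Qa\|_1\le C\vartheta$. Write $a=a_0+a_1$ with $a_0(z)=\phi(f(q)z)$. The Fourier transform of $Qa_0$ vanishes for $|\xi|\le1/(2\delta)$, and $1/\delta\ge c\ell$. This transform and its derivative have Gaussian decay, so $\|Qa_0\|_1=O(n^{-A})$. Next,
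$$a_1'(z)=\phi'(y(z))\,r'(z)+f(q)\big[\phi'(y(z))-\phi'(f(q)z)\big].$$
The bracket and its derivative are bounded by $Cs^\alpha e^{-cz^2}$. In the first term, $\phi'(y(z))$ and its derivative have Gaussian decay, and $|r'(z)|\le Cs^\alpha|z|^\alpha$. Together with the Hölder bound on $r'$, this gives
$$\|a_1'(\cdot-w)-a_1'\|_1\le Cs^\alpha|w|^\alpha\quad\text{for all }w.$$
Since $\int wk(w)\,dw=0$, we obtain $\|Qa_1\|_1\le C\vartheta$.

For the remaining term of (18), use the identity
$$Q(ar')=a\,(Qr)'+r'\,Qa-\int k(w)\,[a(\cdot-w)-a]\,[r'(\cdot-w)-r']\,dw .$$
The last two terms have $L^1$ norm $O(\vartheta)$, since $\|a'\|_1\le C$. For the first, integration by parts gives
$$\int a\,(Qr)'\,Qr=-\tfrac12\int a'\,(Qr)^2=O(\vartheta^2).$$
Thus (18) is $O(s\vartheta^2)=O(\sqrt n\,b^{2+2\alpha})$. ∎

The second lemma is standard (see Cover and Thomas, 2006). Information is measured in nats.

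**Lemma 6.** *Let $(\omega_k,\Xi_k)$ be finitely many independent pairs, each $\omega_k$ being a uniform sign. Let $\mu$ be a random variable with at most $2^B$ values, and put $I_k=I(\omega_k;\Xi,\mu)$. Then the numbers $I_k-I(\omega_k;\Xi_k)$ are nonnegative and add up to at most $B$. Every guess of $\omega_k$ based on $(\Xi,\mu)$ is wrong with probability at least $1/2-\sqrt{I_k}$.*

*Proof.* By the chain rule, $I_k-I(\omega_k;\Xi_k)=I(\omega_k;\mu\mid\Xi)$. The signs are independent given $\Xi$, so these terms add up to at most $I(\omega;\mu\mid\Xi)\le B\ln2$. The last assertion follows from Pinsker's inequality, applied to the joint law of $\omega_k$ and $(\Xi,\mu)$ and the product of its marginals. ∎

## References

Amiri, A., Thiam, B., 2014. A smoothing stochastic algorithm for quantile estimation. Statist. Probab. Lett. 93, 116–125.

Azzalini, A., 1981. A note on the estimation of a distribution function and quantiles by a kernel method. Biometrika 68, 326–328.

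Chen, L., Keilbar, G., Wu, W.B., 2023. Recursive quantile estimation: non-asymptotic confidence bounds. J. Mach. Learn. Res. 24 (91), 1–25.

Chen, L., Keilbar, G., Wu, W.B., 2025. Online simultaneous inference for quantiles via smoothed stochastic gradient descent. arXiv:2505.13299.

Cover, T.M., Thomas, J.A., 2006. Elements of Information Theory, second ed. Wiley.

Falk, M., 1984. Relative deficiency of kernel type estimators of quantiles. Ann. Statist. 12, 261–268.

Gill, R.D., Levit, B.Y., 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1, 59–79.

Golubev, G.K., Levit, B.Y., 1996. On the second order minimax estimation of distribution functions. Math. Methods Statist. 5, 1–31.

Guha, S., McGregor, A., 2009. Stream order and order statistics: quantile estimation in random-order streams. SIAM J. Comput. 38, 2044–2059.

Hodges, J.L., Lehmann, E.L., 1970. Deficiency. Ann. Math. Statist. 41, 783–801.

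Holst, U., 1987. Recursive estimation of quantiles using recursive kernel density estimators. Sequential Anal. 6, 217–237.

Li, X., Lei, Q., Wu, W.B., 2026. Directional bias in quantile SGD and score-inversion inference under dependence. arXiv:2611.28367.

McGregor, A., Valiant, P., 2012. The shifting sands algorithm. In: Proc. 23rd ACM–SIAM Symposium on Discrete Algorithms.

Munro, J.I., Paterson, M.S., 1980. Selection and sorting with limited storage. Theoret. Comput. Sci. 12, 315–323.

Quan, M., Lin, Z., 2022. Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668.

Reiss, R.-D., 1980. Estimation of quantiles in certain nonparametric models. Ann. Statist. 8, 87–105.

Robbins, H., Monro, S., 1951. A stochastic approximation method. Ann. Math. Statist. 22, 400–407.

Tierney, L., 1983. A space-efficient recursive procedure for estimating a quantile of an unknown distribution. SIAM J. Sci. Stat. Comput. 4, 706–711.

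Wu, Z., Wang, Z., Deng, M., 2026. The cost of working memory in streaming mean estimation. arXiv:2610.39540.
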